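# Fixed Linear Codes That Are Hard to Decode from Random Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Degwekar, Nakkiran and Vaikuntanathan proposed linear codes as natural classification tasks that are easy to learn, yet have no efficient classifier once noise is added. Their argument needs two conjectures: that Learning Parity with Noise (LPN) and Learning with Errors (LWE) stay hard after *unbounded preprocessing* of the matrix. The known hardness results for decoding with preprocessing, beginning with Bruck and Naor (1990), concern worst-case received words. We prove hardness for independent random noise, from standard assumptions.

First, the ordinary LPN and LWE assumptions imply their preprocessing versions, with the same field and the same noise, for an efficiently samplable ensemble of structured matrices. In particular, LPN with constant noise $\eta$ gives fixed binary codes below capacity whose $\eta$-noisy codewords fool every polynomial-size circuit.

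Second, we construct a deterministic family of binary codes, with at most three parity checks per coordinate, on which noisy classification is statistically easy but impossible for polynomial-size circuits. The noise rate is $N^{-\gamma}$ at length $N$, for any rational $0<\gamma<1$. It suffices that *either* LPN or LWE is hard. Thus decoding one explicit binary code from random bit flips is as hard as worst-case lattice problems, under quantum reductions.

Third, LWE gives binary codes with a trapdoor for classification under random bit flips.

The preprocessing conjectures for uniformly random matrices remain open.

## 1 Introduction

Fix a linear code $C\subseteq\mathbb F_q^N$ and a vector $v\notin C$, and consider the two classes
$$D_0=\text{uniform on }C,\qquad D_1=\text{uniform on }C+v .$$
Gaussian elimination learns a perfect classifier from a few samples. It also learns to generate fresh samples and to evaluate their probabilities. Now perturb each coordinate independently, keeping the noise low enough that the class is still determined. Can the perturbed samples be classified efficiently?

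Degwekar, Nakkiran and Vaikuntanathan [DNV19], henceforth DNV, building on [BPR18, BLPR18], distinguish two ways in which the answer could be no.

**World 4.** A small circuit classifies the perturbed samples, but it is hard to find.

**World 2.** No small circuit does so, however long one trains.

The LPN and LWE assumptions say that an algorithm fails when handed a *fresh* random code. They do not say which world that code lives in. The difference is real. For LWE with small noise, a few short dual vectors give a small classifier, although finding them is believed to be infeasible.

To reach World 2, DNV therefore introduced LPN and LWE *with preprocessing*. Here an unbounded algorithm inspects the matrix and leaves polynomially many bits of advice for the distinguisher. Their evidence was that the corresponding worst-case problems are hard. This leaves a basic question.

> Do standard assumptions imply that some fixed linear code is hard to decode from random noise, for every small circuit?

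We show that they do. The main idea is to design a fixed code in which *the noise itself draws a fresh random code*. That draw takes place after the preprocessing has ended.

## 2 Our Results

All assumptions are against polynomial-size circuits.

### 2.1 Hardness with Preprocessing

**Theorem 1 (Informal).** *Let $q$ be a polynomially bounded prime and $\chi$ a noise distribution on $\mathbb F_q$, such as Bernoulli or discrete Gaussian noise. Assume ordinary LWE with parameters $(q,\chi)$. For every $\varepsilon>0$ one can efficiently sample a code of length $N$ whose rate is at least $N^{-\varepsilon}$ below capacity, and whose $\chi$-noisy codewords are pseudorandom after arbitrary preprocessing.*

The rate condition gives the theorem its content: it makes noisy codewords statistically far from uniform. Nearness to capacity does not itself cause hardness, since for small $\varepsilon$ binary polar codes are efficiently decodable at this rate [GX15].

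It follows that for almost every shift $v$, the noisy task of Section 1 is solvable with negligible error, while no small circuit beats chance. This holds at constant noise under constant-noise LPN. See Theorem 6.1 and Corollary 6.4.

### 2.2 An Explicit Code

**Theorem 2 (Informal).** *For every rational $0<\gamma<1$, a deterministic polynomial-time algorithm constructs binary pairs $(C,v)$ with the following property. If LWE is hard, or LPN is hard at some constant noise rate, then under bit flips of rate about $N^{-\gamma}$ the classes $C$ and $C+v$ are statistically distinguishable and computationally indistinguishable. The parity-check matrix has column weight at most three.*

The reduction crosses from a large modulus to $\mathbb F_2$ with only polynomial loss. Combined with Regev's theorem [Reg09], it bases the hardness of a binary code on worst-case lattice problems. Column weight three is a natural boundary, since at weight two a nearest codeword can be found by minimum-weight matching.

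### 2.3 A Trapdoor Variant

**Theorem 3 (Informal).** *Under LWE, one can sample a binary pair $(C,v)$ together with an efficient classifier for bit flips of rate about $N^{-\gamma}$. Given only $(C,v)$, no efficient algorithm beats chance.*

This is a public-key encryption scheme in the style of McEliece, with a security proof from LWE.

**What is not proved.** DNV state their conjectures for uniformly random matrices, at rates that can be far below capacity, and use fixed-weight noise for LPN. Our matrices are structured, our gap to capacity is $N^{-\varepsilon}$, and our noise is i.i.d. Also, the classifiers that we show to exist tolerate random noise. We do not claim that they tolerate every perturbation of the same size.

### 2.4 Related Work

**Preprocessing.** Bruck and Naor [BN90] proved worst-case hardness of decoding with preprocessing. Lattice and approximate versions followed [Mic01, Reg04]. Worst-case hardness of decoding has recently been pushed far below the unique decoding radius [KL26]. In these reductions the error vector encodes an NP witness and is far from random. In the other direction, advice is known to help on lattices at small distances [AR05, LLM06]. We know of no earlier proof, from standard LPN or LWE, that a fixed code is hard under i.i.d. noise.

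**Reductions to LPN.** The works [BLVW19, YZ21, AGNTV26, GV26] derive uniform-matrix LPN from worst-case problems about codes. They assume that hard codes exist and conclude that fresh random codes are hard. We go in the opposite direction, and can also start from lattices.

**Borrowed tools.** Section 6.1 uses the classical square-root fluctuation of information content (see [PPV10]). Section 6.2 is a linear version of the pseudoentropy method [HILL99], with the staggering idea of [HRV13, VZ12]. Section 7.1 draws on anonymous summation [IKOS06], and especially on the zero-sum dummy messages of [GKMPS21].

## 3 Our Techniques

**Erasures that draw a code.** If LWE had only polynomially many possible equations, we could list them all and let random erasures select a fresh subset. It has exponentially many. We instead fix a polynomial-size family of small subspaces and select a random subfamily, slightly too large to be independent. Its few linear dependencies are very long, and they define a code. That code has small dimension, yet contains a uniformly random $n$-dimensional code that a reduction can prescribe.

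**Noise that acts as erasures.** Reveal a linear hash of a long block of noise, with length close to the block's entropy. If the block happens to have low information content, the hash determines it. If its information content is high, a second short hash stays uniform and erases whatever it is added to. The intermediate case is rare. The reduction knows which case it sampled, so it never has to decode a block.

**Counting with parities.** Bernoulli noise is a Poisson process reduced modulo two. If its points place tokens in many slots, collisions are rare, and the parities of the slots reveal the *integer* number of tokens. Dummy tokens that sum to zero then hide everything about these counts except one linear combination modulo $q$.

## 4 Definitions

The security parameter is $n$, and all statements are for large $n$. Logarithms are base two, and $\operatorname{Ent}$ is Shannon entropy. We write $X\approx_c Y$ if every polynomial-size circuit family has negligible distinguishing advantage. Reductions may be randomized circuits. We suppress the exponentially small error in sampling Poisson variables. The $j$-th unit vector is $\mathbf 1_j$.

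For a distribution $\chi$ on $\mathbb F_q$ and $z\in\mathbb F_q^L$, let $\iota(z)=-\log\chi^L(z)$. The *capacity* is $\kappa=\log q-\operatorname{Ent}(\chi)$. The *rate* of $C\subseteq \mathbb F_q^N$ is $(\log|C|)/N$.

**Definition 4.1.** A polynomial-time computable pair $(q,\chi)$ is *admissible* if $q\le\operatorname{poly}(n)$ is prime and both $\kappa$ and $\operatorname{Var}_{e\leftarrow\chi}\iota(e)$ are at least $1/\operatorname{poly}(n)$.

Examples are $\operatorname{Ber}(\eta)$ with $1/\operatorname{poly}(n)\le\eta\le 1/2-1/\operatorname{poly}(n)$, and discrete Gaussians of standard deviation between $1$ and $q/100$. In Section 6 we take all probabilities of $\chi$ to be multiples of $2^{-n}$. This rounding has a negligible effect.

**Assumption 4.2 ($\mathsf{LWE}(q,\chi)$).** For every polynomially bounded $m$,
$$(A,As+e)\approx_c(A,u),$$
where $A\in\mathbb F_q^{m\times n}$, $s\in\mathbb F_q^n$ and $u\in\mathbb F_q^m$ are uniform, and $e\leftarrow\chi^m$.

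$\mathsf{LPN}(\eta)$ is $\mathsf{LWE}(2,\operatorname{Ber}(\eta))$. *Gaussian LWE* is the assumption for all polynomially bounded primes $q\ge n^2$, with rounded Gaussian noise of parameter $3\sqrt n$. It follows from the worst-case hardness, for quantum circuits, of approximating GapSVP within polynomial factors [Reg09]. We use only that this noise has magnitude at most $n$, except with probability $2^{-\Omega(n)}$.

**Definition 4.3.** The *task* $(C,v,\chi)$ has perturbed classes $\widetilde D_b=c+bv+e$ for $b\in\{0,1\}$, where $c\leftarrow C$ and $e\leftarrow\chi^N$. A sequence of tasks is *solvable* if some function recovers $b$ with negligible error. It is *hard* if $\widetilde D_0\approx_c\widetilde D_1$.

A circuit may depend arbitrarily on a fixed code, so this notion of hardness includes preprocessing. We use four standard facts.

**Fact 4.4 (Flattening [HR11]).** Let $X$ take values in a set of size $2^b$, with $b\ge1$. For $t\ge18n$ independent copies of $(X,Y)$, the value $-\log\Pr[X^t\mid Y^t]$ is within $(b+2)\sqrt{2tn}$ of $t\operatorname{Ent}(X\mid Y)$, except with probability $2^{1-n}$.

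**Fact 4.5 (Leftover hashing [HILL99]).** Let $X$ be a random vector over $\mathbb F_q$. Suppose $\Pr[X\mid Y]\le 2^{-3n}q^{-\rho}$ except with probability $\delta$. For a uniformly random linear map $F$ to $\mathbb F_q^\rho$, the expected statistical distance between $(FX,Y)$ and $(\text{uniform},Y)$ is at most $\delta+2^{-3n/2}$.

**Fact 4.6.** If $X\sim\operatorname{Poi}(\lambda)$, then $X\bmod 2\sim\operatorname{Ber}((1-e^{-2\lambda})/2)$. For an integer $c$, the distance between $X$ and $X+c$ is at most $|c|/(2\sqrt\lambda)$. Indeed, for $c=1$ it equals $\frac12\mathbb E|1-X/\lambda|$.

**Fact 4.7 (XOR lemma [GNW11]).** Suppose no polynomial-size circuit predicts the bit $b$ from $Y$ with probability above $3/4$. Then, for $n$ independent copies, $b_1\oplus\dots\oplus b_n$ is pseudorandom given $Y_1,\dots,Y_n$.

## 5 Random Codes from Erasures

Fix a polynomially bounded prime $q$ and a polynomially bounded integer $w\ge n^3$. Set
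$$m=w^2,\qquad d=n^2w^2,\qquad \Delta=n^2w .$$
Let $Q=q^k$ be the least power of $q$ that is at least $4n^3d^2$, and let $K=\mathbb F_Q$.

Let $\Omega$ be the set of triples $\omega=(\alpha,j,\varphi)$, where $\alpha\in K$, $j\in[m]$ is a *color*, and $\varphi:K\to\mathbb F_q$ is $\mathbb F_q$-linear. Its size $Q^2m$ is polynomial. Each triple defines an $\mathbb F_q$-linear map
$$W_\omega:K\to K^d\times\mathbb F_q^m,\qquad W_\omega(x)=\big(x\cdot(1,\alpha,\dots,\alpha^{d-1}),\ \varphi(x)\mathbf 1_j\big).$$
For $S\subseteq\Omega$, define
$$V_S=\sum_{\omega\in S}\operatorname{im}W_\omega,\qquad C_S=\{z\in\mathbb F_q^m:(0,z)\in V_S\}.$$

Fix a real $\mu\in[d+2\Delta,\ d+3\Delta]$, and note that $\mu\le2d$. Let $S$ contain each $\omega$ independently with probability $1-e^{-\mu/|\Omega|}$. Equivalently, $S$ is the set of values of $M\sim\operatorname{Poi}(\mu)$ uniform draws $\omega_i=(\alpha_i,j_i,\varphi_i)$. With $y_S$ uniform in $V_S$, put
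$$\mathsf{View}(z)=\big(S,\ y_S+(0,z)\big).$$

**Lemma 5.1 (Embedding).** *There is an efficient randomized map $\mathsf{Embed}$ such that, for all fixed $s,z$ and uniform $A\in\mathbb F_q^{m\times n}$, the output $\mathsf{Embed}(A,As+z)$ is $2^{-\Omega(n)}$-close to $\mathsf{View}(z)$.*

*Proof.* On input $(A,y)$, draw $M$ and all the pairs $(\alpha_i,j_i)$. Let $I$ index the first occurrences of the first $d+n$ distinct values $\alpha_i$. Let $I_j$ consist of the indices in $I$ of color $j$. Abort if there are fewer than $d+n$ distinct values, or if some $|I_j|<n$.

The number of distinct values is binomial, with mean between $\mu-\mu^2/(2Q)\ge d+2\Delta-1$ and $2d$. It falls below $d+n$ with probability at most $e^{-\Delta^2/(4d)}=e^{-n^2/4}$. Each $|I_j|$ is binomial with mean at least $n^2$. So we abort with probability $2^{-\Omega(n)}$.

Consider the space
$$\Big\{x\in K^I:\ \sum_{i\in I}x_i\alpha_i^l=0\ \text{ for }0\le l<d\Big\}.$$
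Any $d$ of these Vandermonde columns are independent. So the space has dimension $n$ over $K$, and each nonzero member has at most $n-1$ zero coordinates. Choose an injective $\mathbb F_q$-linear map $c$ from $\mathbb F_q^n$ into it.

For every $j$, the map $s\mapsto c(s)|_{I_j}$ is injective. Its transpose
$$(\varphi_i)_{i\in I_j}\ \longmapsto\ \Big(s\mapsto\sum_{i\in I_j}\varphi_i(c(s)_i)\Big)$$
is therefore onto the linear forms on $\mathbb F_q^n$. Sample $(\varphi_i)_{i\in I_j}$ uniformly among the preimages of row $j$ of $A$. Sample the remaining $\varphi_i$ uniformly. Output $(S,\ y_S+(0,y))$.

Since $A$ is uniform, the $\varphi_i$ are uniform and independent. So $S$ has the correct distribution, up to the abort. By construction,
$$\sum_{i\in I}W_{\omega_i}(c(s)_i)=(0,As).$$
Hence $(0,As)\in V_S$, and adding it does not change the distribution of $y_S$. ∎

The next lemma says that $C_S$ is nevertheless sparse. Call $\mathcal T\subseteq\mathbb F_q^m$ *thin* if $|\mathcal T|\le 2^{-n^3w/2}q^m$.

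**Lemma 5.2 (Avoidance).** *For every thin $\mathcal T$, the probability that $C_S$ contains a nonzero element of $\mathcal T$ is at most $n^{-3}$.*

*Proof.* Two of the $\alpha_i$ coincide with probability at most $\mu^2/(2Q)\le n^{-3}/2$. Except with probability $2^{-\Omega(n)}$, every color occurs and $d\le M\le d+4\Delta$. Fix $M$ and pairs $(\alpha_i,j_i)$ with distinct $\alpha_i$ and with these two properties.

The kernel of the $d\times M$ Vandermonde matrix has at most $Q^{4\Delta}$ elements. The code $C_S$ is its image under the map $\Phi(x)_j=\sum_{i:j_i=j}\varphi_i(x_i)$.

A nonzero kernel vector $x$ has fewer than $4\Delta$ zeros, so it vanishes on fewer than $4\Delta$ entire color classes. Over the choice of the $\varphi_i$, the other coordinates of $\Phi(x)$ are uniform and independent. The probability that some nonzero $x$ has $\Phi(x)\in\mathcal T$ is thus at most
$$Q^{4\Delta}\,|\mathcal T|\,q^{-m+4\Delta}\le 2^{\,8n^2w\log Q-n^3w/2}.$$
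This is negligible, as $\log Q=O(\log n)$. ∎

## 6 LPN and LWE with Preprocessing

**Theorem 6.1.** *Let $(q,\chi)$ be admissible and let $0<\varepsilon\le1/4$. A probabilistic polynomial-time algorithm outputs $H\in\mathbb F_q^{r\times N}$, with $N\ge n^6$ and*
$$r\log q\ \ge\ N\operatorname{Ent}(\chi)+N^{1-\varepsilon}.$$
*There are sets $\mathcal G_n$, containing the output with probability $1-2^{-\Omega(n)}$, with the following property. If $\mathsf{LWE}(q,\chi)$ holds, then for every sequence $H_n\in\mathcal G_n$, the syndrome $H_ne$ of $e\leftarrow\chi^N$ is computationally indistinguishable from uniform.*

We first build a syndrome that appears to have more entropy than it does. We then extract that entropy with linear maps.

### 6.1 Erasures from Noise

**Lemma 6.2.** *For admissible $(q,\chi)$, one can efficiently sample $H_0\in\mathbb F_q^{r_0\times N_0}$, with $N_0\ge n^6$, that is good with probability $1-2^{-\Omega(n)}$, in the following sense. Let $Z=H_0\xi$ for $\xi\leftarrow\chi^{N_0}$. For each good $H_0$ there is a distribution $Z'$ on $\mathbb F_q^{r_0}$ such that:*

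1. *Under $\mathsf{LWE}(q,\chi)$, we have $Z\approx_c Z'$ along every sequence of good matrices.*
2. $\operatorname{Ent}(Z')\ge\operatorname{Ent}(Z)+1/2$.

*Proof.* Use Section 5 with a polynomial $w\ge n^3\max(1,1/\kappa)$. Let $\delta=1/(100|\Omega|)$.

**Choosing the threshold.** For $f\leftarrow\chi^L$, the value $\iota(f)$ is a sum of $L$ i.i.d. variables in $[0,n]$, each of variance at least $1/\operatorname{poly}(n)$. By the Berry–Esseen theorem, a polynomial $L$ ensures two things:

- The distribution function of $\iota(f)$ is within $\delta$ of its normal approximation.
- Every interval of length $10n$ has probability at most $\delta$.

For an integer $\ell\ge0$, call $f$
$$\textit{high}\ \text{ if }\ \iota(f)\ge(\ell+k)\log q+4n,\qquad \textit{low}\ \text{ if }\ \iota(f)\le\ell\log q-2n .$$
The probability that $f$ is neither is at most $\delta$.

As $\ell$ grows, $\theta=\Pr[f\text{ is high}]$ decreases from at least $1-\delta$ to $0$, in steps of at most $\delta$. The values $1-e^{-\mu/|\Omega|}$ allowed in Section 5 fill an interval in $(0,1/2)$ of length at least $\Delta/(2|\Omega|)\ge50\delta$. Choose $\ell$ so that $\theta$ lies in this interval. The normal approximation lets us find such an $\ell$ efficiently.

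**Choosing the hash.** Sample uniform linear maps $G_0:\mathbb F_q^L\to\mathbb F_q^\ell$ and $G_1:\mathbb F_q^L\to K$. Call them good if both of the following hold.

- **(a)** Conditioned on $f$ being high, $(G_0f,G_1f)$ is $2^{-n}$-close to uniform.
- **(b)** With probability at least $1-2^{-n}$ over $f$, no low $f'\ne f$ has $G_0f'=G_0f$.

Since $\theta\ge2^{-n}$, each high vector has conditional probability at most $2^{-3n}q^{-\ell-k}$. So Fact 4.5 bounds the expected distance in (a) by $2^{-3n/2}$. There are at most $2^{-2n}q^\ell$ low vectors, so the expected failure probability in (b) is at most $2^{-2n}$. By Markov's inequality, the maps are good with probability $1-2^{-\Omega(n)}$.

**The matrix.** Take independent blocks $f_\omega\leftarrow\chi^L$ for $\omega\in\Omega$, and define
$$Z(z)=\Big((G_0f_\omega)_{\omega\in\Omega},\ \ \sum_{\omega\in\Omega}W_\omega(G_1f_\omega)+(0,z)\Big).$$
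This is linear in $(z,(f_\omega)_\omega)$, and $H_0$ is its matrix. Thus $Z=Z(e)$ for $e\leftarrow\chi^m$. Let $Z'=Z(u)$ for uniform $u\in\mathbb F_q^m$. The set $S$ of high blocks has exactly the distribution of Section 5.

**Proof of (1).** We can simulate $Z(z)$ from $\mathsf{View}(z)=(S,y)$.

- For $\omega\in S$, output a uniform vector in place of $G_0f_\omega$.
- For $\omega\notin S$, sample $f_\omega$ conditioned on not being high, by rejection. Output $G_0f_\omega$, and add $W_\omega(G_1f_\omega)$ to $y$.

By (a), the simulation has error $2^{-\Omega(n)}$. Compose it with $\mathsf{Embed}$. Up to error $2^{-\Omega(n)}$, the result maps $(A,As+e)$ to $Z$ and $(A,u)$ to $Z'$. With $G_0,G_1$ hardwired, it is a polynomial-size circuit.

**Proof of (2).** The set $\mathcal T=\{z:\iota(z)\le m\operatorname{Ent}(\chi)+m\kappa/2\}$ has size at most $2^{-m\kappa/2}q^m$, so it is thin. By Fact 4.4, it contains $e$ except with probability $2^{1-n}$.

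Consider the following inefficient test. For each $\omega$, search for a low vector with the given value of $G_0f_\omega$. If there is one, subtract its contribution from the second component of $Z(z)$. Otherwise put $\omega$ in a set $\widehat S$. Accept if what remains of the second component lies in $V_{\widehat S}+(0,\mathcal T)$.

Except with probability $0.01+o(1)$, every block is low or high and satisfies the event in (b). Then $\widehat S=S$, all low blocks are removed correctly, and the test accepts exactly when $z\in C_S+\mathcal T$.

For $z=e$, this condition holds with probability $1-o(1)$. For $z=u$, it holds with probability $o(1)$: the event $u\in\mathcal T$ is negligible, and otherwise Lemma 5.2 applies to $u-\mathcal T$. Hence $Z$ and $Z'$ have statistical distance at least $0.9$.

Finally, $Z'$ is distributed as $Z$ plus an independent uniform element of a fixed subspace. Its probability function is constant on each coset of that subspace, and gives the coset the same mass as $Z$ does. Therefore
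$$\operatorname{Ent}(Z')-\operatorname{Ent}(Z)=\operatorname{KL}(Z\,\|\,Z').$$
By Pinsker's inequality, this exceeds $1/2$. ∎

### 6.2 From an Entropy Gap to Pseudorandomness

Preprocessing sees the seed of any extractor that we use. This is harmless here, because the seed need only work for one distribution, which is fixed before the seed is drawn.

**Lemma 6.3.** *Let $\chi$ be a polynomial-time computable distribution on $\mathbb F_q$, and fix $\varepsilon>0$. There is an efficient randomized map from $H_0\in\mathbb F_q^{r_0\times N_0}$ to $H\in\mathbb F_q^{r\times N}$, with $N\ge N_0$ and $r\log q\ge N\operatorname{Ent}(\chi)+N^{1-\varepsilon}$, that has the following property.*

*Let $Z=H_0\xi$ for $\xi\leftarrow\chi^{N_0}$, and let $Z'$ on $\mathbb F_q^{r_0}$ satisfy $\operatorname{Ent}(Z')\ge\operatorname{Ent}(Z)+1/2$. For all but a $2^{-\Omega(n)}$ fraction of the coins, any circuit distinguishing $He$ from uniform with advantage $\beta$ yields a circuit, larger by $\operatorname{poly}(n)$, distinguishing $Z$ from $Z'$ with advantage $(\beta-2^{-\Omega(n)})/\operatorname{poly}(n)$.*

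*Proof.* Put
$$h=N_0\operatorname{Ent}(\chi),\qquad b=(N_0+r_0)\log q,\qquad B=8\lceil N_0\log q\rceil\ge8h .$$
Choose a polynomial $t$ with $(b+2)\sqrt{2tn}+3n\le t/6$ and $t^\varepsilon\ge16N_0$. Choose an integer $\rho$ with
$$t(h+1/4)\le\rho\log q\le t(h+1/3).$$

Split the noise into batches $\Xi_0,\dots,\Xi_B$, each consisting of $t$ independent copies of $\xi$. Let $Z_i$ be the $t$ syndromes of $\Xi_i$ under $H_0$. Sample a uniform linear map $F:\mathbb F_q^{t(N_0+r_0)}\to\mathbb F_q^\rho$. Let $H$ be the linear map with outputs
$$O_i=F(\Xi_{i-1},Z_i),\qquad i=1,\dots,B .$$
Then $N=(B+1)tN_0$ and $r=B\rho$, so
$$r\log q-N\operatorname{Ent}(\chi)\ \ge\ \frac{Bt}4-th\ \ge\ \frac{Bt}8\ \ge\ \frac N{16N_0}\ \ge\ N^{1-\varepsilon}.$$

Take $Z'$ independent of $\xi$. Then
$$\operatorname{Ent}(\xi,Z'\mid Z)=h-\operatorname{Ent}(Z)+\operatorname{Ent}(Z')\ge h+1/2 .$$
Let $Z'_1$ be $t$ independent copies of $Z'$, and let $U$ be uniform in $\mathbb F_q^\rho$. By Facts 4.4 and 4.5 and Markov's inequality, for all but a $2^{-\Omega(n)}$ fraction of maps $F$,
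$$\big(Z_0,F(\Xi_0,Z_1')\big)\ \text{ is }2^{-\Omega(n)}\text{-close to }\ (Z_0,U).$$
Fix such an $F$. By $t$ hybrids, a distinguisher between $(Z_{i-1},O_i)$ and $(Z_{i-1},U)$ gives one between $Z$ and $Z'$.

The outputs $O_1,\dots,O_{i-1}$ are computed from $Z_{i-1}$ and the batches $\Xi_0,\dots,\Xi_{i-2}$. These batches are independent of $(\Xi_{i-1},\Xi_i)$. We can therefore replace $O_B,O_{B-1},\dots,O_1$ by uniform vectors, in that order. The total loss is a factor $Bt$ and an additive $2^{-\Omega(n)}$. ∎

*Proof of Theorem 6.1.* Apply Lemma 6.3 to the output of Lemma 6.2. Let $\mathcal G_n$ consist of the matrices obtained from good coins in both steps. ∎

### 6.3 No Efficient Classifier Exists

**Corollary 6.4.** *Assume $\mathsf{LWE}(q,\chi)$, and let $C=\ker H$ for $H\in\mathcal G_n$.*

1. *The code $C$ has rate at most $\kappa-N^{-\varepsilon}$. Its noisy codewords are pseudorandom given any polynomial-length advice about $H$.*
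2. *No polynomial-size circuit decodes $C$ from $\chi$-noise with non-negligible probability.*
3. *For all but a $2^{-\Omega(n)}$ fraction of shifts $v$, the task $(C,v,\chi)$ is both solvable and hard.*

*Proof.* Theorem 6.1 holds for every sequence of good matrices and every circuit family. In particular it holds for the worst matrix and advice at each $n$.

A linear dependency among the rows of $H$ would distinguish $He$ from uniform. So $H$ has full row rank, which gives the rate. Sampling a uniform preimage under $H$ maps $He$ to a noisy codeword, and maps a uniform syndrome to a uniform word. This proves (1). It also proves hardness in (3), since both perturbed classes are pseudorandom.

Let $\mathcal E=\{e:\iota(e)\le N\operatorname{Ent}(\chi)+N^{1-\varepsilon}/2\}$. By Fact 4.4, the noise lies in $\mathcal E$ except with probability $2^{1-n}$. The set $C+\mathcal E$ has density at most $2^{-N^{1-\varepsilon}/2}$.

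A decoder would give a distinguisher: accept $y$ if the decoder returns $c\in C$ with $y-c\in\mathcal E$. This proves (2).

Finally, output class $0$ exactly on $C+\mathcal E$. The error on class $0$ is negligible. Averaged over $v$, the error on class $1$ is the density of $C+\mathcal E$. Markov's inequality finishes (3). ∎

## 7 Binary Codes from Lattices

**Theorem 7.1.** *For every rational $0<\gamma<1$, a deterministic algorithm, on input $1^n$, outputs in polynomial time a code $C\subseteq\mathbb F_2^N$ and a shift $v$. The code has a parity-check matrix of column weight at most three. There is a noise rate $\eta=(1+o(1))N^{-\gamma}$ such that $(C,v,\operatorname{Ber}(\eta))$ is solvable and hard, provided that Gaussian LWE holds or $\mathsf{LPN}(\eta_0)$ holds for some constant $\eta_0<1/2$.*

### 7.1 Changing the Modulus

A *Poisson source* is a list of vectors $g_i\in\mathbb F_q^r$ with positive rational intensities $\lambda_i$. For independent $X_i\sim\operatorname{Poi}(\lambda_i)$, its *output* and *label* are
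$$Y=\sum_iX_ig_i,\qquad b=X_1\bmod2 .$$
We require $q$, $r$, the list length, $\sum_i\lambda_i$, and a common denominator $p$ of the $\lambda_i$ to be polynomially bounded.

**Lemma 7.2.** *For a Poisson source there is a polynomial $J_0$ such that the following holds for every polynomially bounded $J\ge J_0$. One can deterministically compute a binary matrix $H$ and a row vector $a$, with at most $J^3J_0$ columns. Together they have column weight at most three. For i.i.d. noise $\xi$ of rate*
$$\eta=\tfrac12\big(1-e^{-2/(pJ^3)}\big),$$
*there is a coupling with the source in which $\langle a,\xi\rangle=b$ and:*

1. *An efficient algorithm recovers $Y$ from $H\xi$ with probability at least $1-n^{-2}$.*
2. *For an efficient randomized map $\mathsf{Sim}$, the pair $(\mathsf{Sim}(Y),b)$ is $n^{-2}$-close to $(H\xi,b)$.*

*Proof.* A *prefix* of a vector keeps its first $l$ coordinates, for some $0\le l\le r$, and sets the rest to zero. Let $\mathcal K\subseteq\mathbb F_q^r$ consist of all multiples of unit vectors, all prefixes of the $g_i$, and the negatives of these prefixes. It has polynomial size.

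For nonzero $x\in\mathcal K$, let $[x]$ be the corresponding basis vector of $\mathbb Z^{\mathcal K\setminus\{0\}}$. We call it a *token of kind $x$*. Put $[0]=0$.

**Points.** There are $X_i$ *real points* of type $i$, each carrying $[g_i]$. For every triple $\tau=(x,y,z)\in\mathcal K^3$ with $x+y+z=0$, there are $X'_\tau\sim\operatorname{Poi}(\Lambda)$ *dummy points*, each carrying $[\tau]=[x]+[y]+[z]$. All counts are independent, and
$$\Lambda=\Big\lceil 2rn^2\sum_i\lambda_i\Big\rceil^2 .$$
The histogram of tokens is
$$\sigma=\sum_iX_i[g_i]+\sum_\tau X'_\tau[\tau].$$
Since each dummy triple sums to zero, $Y=\sum_x\sigma(x)\,x$.

**The matrix.** Every point draws a uniform triple in $[J]^3$ and uses its entries as the *slots* of its tokens, ignoring unused entries. The rows of $H$ are indexed by pairs (kind, slot).

For each type of intensity $\lambda$ and each slot triple, include $p\lambda$ copies of one column: the sum modulo two of the indicators of its tokens. Assign each point to a uniform copy of its column.

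By Poisson splitting, the column counts are independent $\operatorname{Poi}(1/(pJ^3))$ variables. Let $\xi$ be their parities. By Fact 4.6, it has the required distribution. Each entry of $H\xi$ is the parity of the number of tokens of that kind in that slot.

Let $a$ indicate the columns of real type $1$. Then $\langle a,\xi\rangle=b$. These columns have weight at most one in $H$, so the weight bound holds.

**Recovery.** The second moment of the number of tokens is bounded by a polynomial independent of $J$. So for a large enough polynomial $J_0$, two tokens share a slot with probability at most $n^{-2}$. Without a collision, $\sigma(x)$ is the Hamming weight of the part of $H\xi$ of kind $x$. This gives $Y$.

**Simulation.** Let $\sigma_0(Y)=\sum_{l=1}^r[Y_l\mathbf 1_l]$. Whenever $x,y,x+y\in\mathcal K$,
$$[x]+[y]-[x+y]=[(x,\,y,\,-x-y)]-[(x+y,\,-x-y,\,0)].$$
Thus splitting a token or merging two tokens costs two dummy triples, with signs.

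Each real token splits along its prefixes into single-coordinate tokens in at most $r$ steps. These merge into running coordinate totals in at most $r$ more steps. Hence there are integers $c_\tau$, depending only on the $X_i$, with
$$\sigma=\sigma_0(Y)+\sum_\tau(X'_\tau+c_\tau)[\tau],\qquad \sum_\tau|c_\tau|\le4r\sum_iX_i .$$

The simulator samples $\sigma_0(Y)+\sum_\tau X'_\tau[\tau]$, places its tokens in independent uniform slots, and outputs the parities. Given the $X_i$, Fact 4.6 bounds the error in the histogram by $2r\sum_iX_i/\sqrt\Lambda$. The expectation of this bound is at most $n^{-2}$. Given the histogram, the placement of tokens is exact and independent of $b$. ∎

### 7.2 An Explicit Hard Task

**Lemma 7.3.** *There are two explicit Poisson sources, each with a label that is determined by the output up to error $n^{-2}$. Polynomial-size circuits predict the label from the output with probability at most $1/2+o(1)$. This holds for the first source under Gaussian LWE, and for the second under $\mathsf{LPN}(\eta_0)$ for any constant $\eta_0<1/2$.*

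*Proof.* Use Section 5 with $w=n^4$, so that $m=n^8$, and with $\mu=d+2\Delta$. The two sources differ only in $q$, an integer $\lambda$, and a vector $z^*\in\mathbb F_q^m$. In $\mathbb F_q^\Omega\times K^d\times\mathbb F_q^m$, take the following vectors.

| Vector | Intensity |
|---|---|
| $g_1=(0,0,z^*)$ | $n$ |
| $(0,0,\mathbf 1_j)$, for $j\in[m]$ | $\lambda$ |
| $(\mathbf 1_\omega,W_\omega(x))$, for $\omega\in\Omega$ and $x\in K$ | $\mu/(Q\lvert\Omega\rvert)$ |

Let $M_\omega$ count the points in the last row with index $\omega$, and let $S=\{\omega:M_\omega\ge1\}$. Given $M_\omega\ge1$, the values $x$ of these points have a uniform sum. Therefore
$$Y=\big((M_\omega\bmod q)_\omega,\ y_S+(0,z)\big),\qquad z=e+X_1z^*,$$
where $e$ has i.i.d. $\operatorname{Poi}(\lambda)$ coordinates reduced modulo $q$.

We can sample $Y$ from $\mathsf{View}(z)$ by drawing the $M_\omega$ conditioned on $S$. Conversely, $Y$ reveals $\mathsf{View}(z)$ unless some $M_\omega\ge2$. That has probability at most $\mu^2/(2|\Omega|)\le n^{-3}$.

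We choose the parameters to satisfy two conditions.

- **(i)** Except with negligible probability, $z$ lies in a fixed thin set $\mathcal T$ and determines $X_1\bmod2$.
- **(ii)** Under the relevant assumption, polynomial-size circuits distinguish $(A,As+e)$ from $(A,u)$ with advantage $o(1)$.

*The LWE source.* Let $\lambda=m^2n^4$, $\Gamma=2\lambda+1$ and $z^*=(\Gamma,\dots,\Gamma)$. Let $q$ be the least prime that is at least $2(2n+1)\Gamma$.

With overwhelming probability, all $e_j\le2\lambda$ and $X_1\le2n$. Then $z$ lies in $\{0,\dots,(2n+1)\Gamma-1\}^m$, a set of size at most $(q/2)^m$, and $X_1=\lfloor z_1/\Gamma\rfloor$. This gives (i).

For (ii), add Poisson noise to a Gaussian LWE challenge. By Fact 4.6, this absorbs the Gaussian noise up to distance $mn/(2\sqrt\lambda)+2^{-\Omega(n)}=o(1)$.

*The LPN source.* Let $q=2$, $\lambda=\lfloor(\ln n)/8\rfloor$ and $z^*=(1,\dots,1)$. The noise rate tends to $1/2$, so (ii) follows by adding noise to an $\mathsf{LPN}(\eta_0)$ challenge.

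The noise rate is also at most $(1-n^{-1/4})/2$. Let $\mathcal T$ consist of the words whose weight differs from $m/2$ by at least $mn^{-1/4}/4$. By Hoeffding's inequality its density is at most $2e^{-n^{7.5}/8}$, so it is thin. With overwhelming probability $z\in\mathcal T$, and the majority bit of $z$ is $X_1\bmod2$. This gives (i).

*Consequences.* Given $\mathsf{View}(z)=(S,y)$, search for $z'\in\mathcal T$ with $y-(0,z')\in V_S$. A wrong solution gives a nonzero element of $C_S\cap(\mathcal T-z)$. Since $z$ is independent of $S$, Lemma 5.2 applies. With (i), the label is determined by $Y$ up to error $3n^{-3}\le n^{-2}$.

By (ii) and Lemma 5.1, the pair $(\mathsf{View}(e+X_1z^*),X_1)$ is $o(1)$-indistinguishable from $(\mathsf{View}(u),X_1)$. In the latter pair the view is independent of $X_1$, whose parity has bias $e^{-2n}$. This proves the prediction bound. ∎

*Proof of Theorem 7.1.* Apply Lemma 7.2 to both sources, with a common $p$ and $J$, so that they share the noise rate $\eta$. Each label is determined by its syndrome up to error $2n^{-2}$. Under the hypothesis, at least one label cannot be efficiently predicted with probability above $3/4$.

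Let $H^*$ be block diagonal with $n$ copies of each matrix, and let $a^*$ concatenate the label vectors. Then $\langle a^*,\xi\rangle$ is the XOR of all $2n$ labels. It is determined by $H^*\xi$ up to error $4/n$. By Fact 4.7, it is pseudorandom given $H^*\xi$.

Define
$$C_1=\{x:H^*x=0,\ \langle a^*,x\rangle=0\}.$$
Find $v_1$ with $H^*v_1=0$ and $\langle a^*,v_1\rangle=1$ by Gaussian elimination. Under the hypothesis it exists, since otherwise the label would be a linear function of the syndrome. If it does not exist, the algorithm takes $v_1=0$.

Let $y=c+bv_1+\xi$, with $c\leftarrow C_1$ and a uniform bit $b$. Given $\xi$, the word $y$ is uniform among those with syndrome $H^*\xi$, and
$$b=\langle a^*,y\rangle+\langle a^*,\xi\rangle .$$
So predicting $b$ from $y$ is equivalent to predicting $\langle a^*,\xi\rangle$ from $H^*\xi$. The task $(C_1,v_1,\operatorname{Ber}(\eta))$ is therefore hard, and has an unbounded classifier with error $O(1/n)$ on each class.

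The length $N_1$ of $C_1$ is at most $J^3$ times a polynomial independent of $J$. Since $\gamma<1$, we can choose a polynomial $J$ with $(pJ^3)^{1/\gamma}\ge nN_1$. Set
$$R=\big\lceil(pJ^3)^{1/\gamma}/N_1\big\rceil,\qquad C=C_1^R,\qquad v=(v_1,\dots,v_1).$$
A sample of this task consists of $R\ge n$ independent samples from the same class of the previous one. Majority vote makes the error negligible, and a hybrid argument preserves hardness. Finally $N=RN_1=(1+o(1))(pJ^3)^{1/\gamma}$, so $\eta=(1+o(1))N^{-\gamma}$. ∎

**Corollary 7.4.** *Under Gaussian LWE, the pseudorandomness conclusion of Theorem 6.1 holds over $\mathbb F_2$, with Bernoulli noise of some inverse-polynomial rate.*

*Proof.* Let $H_0$ be a parity-check matrix of the code in Theorem 7.1. Put $Z=H_0\xi$ and $Z'=Z+bH_0v$ for a uniform bit $b$. Hardness gives $Z\approx_cZ'$. Solvability gives $\operatorname{Ent}(Z')-\operatorname{Ent}(Z)=I(b;Z')=1-o(1)$. Apply Lemma 6.3. ∎

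### 7.3 An Efficient Classifier That Is Hard to Learn

**Theorem 7.5.** *Assume Gaussian LWE and fix a rational $0<\gamma<1$. One can efficiently sample a binary task $(C,v,\operatorname{Ber}(\eta))$, with $\eta=(1+o(1))N^{-\gamma}$, together with a polynomial-size classifier of negligible expected error. Moreover,*
$$(C,v,\widetilde D_0)\approx_c(C,v,\widetilde D_1).$$

*Proof.* Let $m=n^2$, $\lambda=m^2n^4$ and $\Gamma=4\lambda m+1$. Let $q$ be the least prime above $(2n+1)\Gamma$.

Sample uniform rows $A_1,\dots,A_{m-1}\in\mathbb F_q^n$ and uniform bits $t_i$, and put $A_m=\sum_{i<m}t_iA_i$. By the leftover hash lemma, $A$ is statistically close to uniform. This is the key generation of [GPV08].

From $A$ alone, compute a matrix $P$ whose kernel is the column space of $A$. Take the Poisson source with $g_1=\Gamma P\mathbf 1_m$ of intensity $n$, and the vectors $P\mathbf 1_j$ of intensity $\lambda$. Its output is
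$$Y=P(e+X_1\Gamma\mathbf 1_m).$$

The form $y\mapsto y_m-\sum_{i<m}t_iy_i$ vanishes on $\ker P$, so the holder of $t$ can evaluate it from $Y$. With overwhelming probability $X_1\le2n$, and the value is $X_1\Gamma$ plus an error of magnitude at most $2\lambda m<\Gamma/2$. Rounding recovers the label efficiently.

Without $t$, note that $Pe=P(As+e)$. As in Lemma 7.3, the pair $(A,Pe)$ is $o(1)$-indistinguishable from $(A,Pu)$. So the label can be predicted from $(A,Y)$ with probability only $1/2+o(1)$.

Now repeat the proof of Theorem 7.1 with $n$ independently keyed copies of this source. Pad with zero columns so that the lengths do not depend on the keys. Fact 4.7 applies with each $A$ included in the predictor's input, and $v_1$ exists except with negligible probability. The final hybrid is valid because both classes can be sampled from $(C,v)$. Recovery in Lemma 7.2 is efficient, so the resulting classifier is efficient given the keys. ∎

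Since $(C,v)$ suffices to generate training data, no efficient learner finds a classifier that beats chance. Publishing $(C,v)$ and encrypting $b$ as a sample of $\widetilde D_b$ gives the encryption scheme of Section 2.3.

### Open Questions

1. Does ordinary LPN imply LPN with preprocessing for a uniformly random matrix?
2. Can the gap to capacity in Theorem 6.1 be made constant?
3. Can Theorem 7.1 be extended to a constant noise rate?
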